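\documentclass[journal]{IEEEtran}
\usepackage{amssymb,stmaryrd,amsmath,amsfonts}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\da}{\mathsf{a}}
\newcommand{\db}{\mathsf{b}}
\newcommand{\dc}{\mathsf{c}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ds}{\mathsf{s}}
\newcommand{\dz}{\mathsf{z}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\defas}{\triangleq}

\begin{document}
\title{LDPC Codes Can Achieve Capacity in a Single Pass of Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over the binary erasure channel, LDPC codes at gap $\eps$ from capacity can be decoded with $O(\ln\frac1\eps)$ messages per bit. For other channels the cost has been conjectured to scale like $\frac1\eps\ln\frac1\eps$. We show that the factor $\frac1\eps$ disappears when the graph and the schedule are designed together. We construct protograph LDPC codes without punctured bits, and a fixed serial schedule for belief propagation which computes every check-to-variable message once and every variable-to-check message twice. On every binary-input memoryless symmetric channel, lifts of large girth approach capacity under this single pass with vanishing bit error probability. Their number of edges matches, including the leading constant, the lower bound that holds for maximum a posteriori decoding. With a larger constant and with decision feedback, one explicit code serves all such channels of a given capacity. The price is a blocklength and a delay at least exponential in $\frac1\eps$. A second, channel-dependent construction with decision feedback has quasi-polynomial length and uses $O(\ln^3\frac1\eps)$ messages per bit. The proofs apply the area theorem to a check node along the path that reveals one bit at a time.
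\end{abstract}

\begin{IEEEkeywords}
belief propagation, LDPC codes, decoding complexity, gap to capacity, area theorem, matching condition, schedule
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{or} the binary erasure channel (BEC), the cost of approaching capacity with low-density parity-check (LDPC) codes is well understood. There are codes at gap $\eps$ from capacity with $O(\ln\frac1\eps)$ edges per bit \cite{LMSS}, and no parity-check matrix can be sparser by more than a constant factor \cite{Gal,SU}. An unerased message never has to be revised. The total work of belief propagation (BP) is therefore proportional to the number of edges, however many iterations it takes.

On other binary-input memoryless symmetric (BMS) channels, messages are soft and are normally recomputed in every iteration. Khandekar and McEliece \cite{KM} conjectured that the decoding complexity per bit then scales like $\frac1\eps\ln\frac1\eps$, the BEC being the exception (see also the account in \cite{WS}). M\'easson, Montanari, Richardson and Urbanke \cite{MMRU} gave a geometric reason for the factor $\frac1\eps$. By their generalized area theorem, density evolution is a staircase between two GEXIT curves which enclose an area proportional to $\eps$. The curves must be almost perfectly matched, and so the steps must be small. They asked whether this matching condition can be used to construct capacity-achieving codes, and what it implies for the number of iterations.

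Since then, a lower bound of order $\frac1\eps$ on the number of iterations has been proved for the BEC, under a condition on the degree-two nodes \cite{SW}. Spatially coupled ensembles have been shown to achieve capacity under BP on all BMS channels \cite{KRU,KYMP}. For recent work on punctured and on uncoupled ensembles see \cite{Kas} and \cite{Deg}. We know of no earlier family of LDPC codes that provably approaches the capacity of a BMS channel other than the BEC with $o(\frac1\eps)$ messages per bit.

\subsection{Overview of Results}
We show that on every BMS channel the cost has the same order as on the BEC. We construct Tanner graphs with check degree at most $r$, regular or nearly regular apart from a termination. They come with a fixed schedule, the \emph{single pass}, which sends three sum-product messages along each edge.

Let $\mu$ be the mean square of the channel soft bit. For any $\delta>0$ and large $r$, the single pass succeeds on lifts of large girth at gap $(\mu+\delta)^r$, up to a termination loss that can be made arbitrarily small (Theorem~\ref{th:main}). Consequently the least number of BP messages per code bit, over all parity-check matrices and all fixed schedules with bit error probability at most $\eps^2$, is
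\[
\Theta\Bigl(\ln\frac1\eps\Bigr).
\]
The number of edges in our codes is optimal up to a factor $1+o(1)$, even under maximum a posteriori (MAP) decoding. The number of messages is optimal up to a factor $3+o(1)$ (Corollary~\ref{co:opt}).

Three further results concern block errors. With decision feedback, the unlifted graph is an explicit code for all BMS channels of a given capacity (Theorem~\ref{th:explicit}). About one more message per edge makes the block error probability of suitable lifts vanish at a fixed gap (Theorem~\ref{th:block}). A channel-dependent variant has quasi-polynomial length at polylogarithmic cost (Theorem~\ref{th:short}).

Read as an upper bound, the conjectured decoding complexity thus holds with much room to spare. Read as a scaling law that singles out the BEC, it fails once the graph and the schedule may be chosen. We count real-valued messages and arithmetic operations. We make no claim about the standard unstructured ensembles. Our schedules are very long, so the results are consistent with a lower bound of order $\frac1\eps$ on the number of \emph{parallel} iterations.

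Several ingredients are borrowed. Decoding along the chain rule goes back to multistage decoding \cite{IH} and polar codes \cite{Ari}. Iterated single parity checks are due to Elias \cite{Eli}, and their successive cancellation decoding is studied in \cite{Cos}. Terminated band structures come from convolutional LDPC codes \cite{FZ,KRU}. Staggering blocks so that a successive decoder can work across them appears in universal polar codes \cite{HU}, and serial BP schedules are common in practice \cite{ZF}. Polar codes already cost $O(\ln\frac1\eps)$ operations per bit at polynomial length \cite{GX}, and less after pruning \cite{WD}. Their graphs, however, consist mostly of untransmitted bits. In our graphs every variable node is a code bit.

\subsection{Paper Outline}
Section~\ref{se:review} recalls the facts we need and states the area theorem for one check. Section~\ref{se:graph} defines the graph and the schedule. Section~\ref{se:match} analyzes the associated density recursion. Section~\ref{se:cost} contains the main theorem and its converse, and Section~\ref{se:block} treats block errors. Section~\ref{se:concl} lists open questions. The construction of quasi-polynomial length is given in the appendix.

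\section{Review and Notations}\label{se:review}
Bits take values in $\{+1,-1\}$. A BMS channel is identified with its $L$-density, the law of the log-likelihood ratio $\Lambda$ given the input $+1$. The perfect channel is $\Delta_\infty$. We write $\star$ and $\boxast$ for the convolutions at variable and check nodes, and $\da\preceq\db$ if $\db$ is degraded with respect to $\da$. For $\Lambda$ with density $\da$, set
\begin{gather*}
H(\da)\defas\mathbb{E}\log_2(1+e^{-\Lambda}),\qquad \B(\da)\defas\mathbb{E}\,e^{-\Lambda/2},\\
\mu_k(\da)\defas\mathbb{E}\tanh^{2k}(\Lambda/2),\qquad \mu\defas\mu_1 .
\end{gather*}
The capacity of $\da$ is $1-H(\da)$.

The following facts are standard, see \cite[Ch.~4]{MCT} and \cite[Sec.~II]{KYMP}. Both convolutions preserve the order, and $\da\star\db\preceq\da\preceq\da\boxast\db$. Degradation increases $H$ and $\B$ and decreases every $\mu_k$. With $\gamma_k\defas1/(2k(2k-1)\ln2)$, so that $\sum_k\gamma_k=1$, we have
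\begin{gather}
1-H(\da)=\textstyle\sum_{k\ge1}\gamma_k\mu_k(\da),\label{eq:series}\\
\mu_k(\da\boxast\db)=\mu_k(\da)\mu_k(\db),\qquad \B(\da\star\db)=\B(\da)\B(\db),\label{eq:mult}\\
\B(\da\boxast\db)\le\B(\da)+\B(\db),\label{eq:sub}\\
\B(\da)^2\le1-\mu(\da)\le H(\da)\le\B(\da),\label{eq:comp}\\
H(\da\star\db)+H(\da\boxast\db)=H(\da)+H(\db).\label{eq:dual}
\end{gather}
Further, $\Pr\{\Lambda\le0\}\le\B(\da)$. Hence $\da\preceq\mathrm{BSC}(p)$ whenever $\B(\da)\le p\le\frac12$, where BSC denotes the binary symmetric channel. From (\ref{eq:comp}), and from (\ref{eq:series}) with $\gamma_1\ge\frac12$, we obtain
\begin{gather}
1-H(\da)\le\mu(\da)\le1-H(\da)^2,\label{eq:muH}\\
\mu(\da)\le\mu(\dc)+2\bigl(H(\dc)-H(\da)\bigr)\quad\text{if }\da\preceq\dc.\label{eq:lip}
\end{gather}

A \emph{fixed schedule} is a list of directed edges of the Tanner graph that does not depend on the received word. All messages start at $0$. For each entry of the list, BP applies the sum-product rule to the most recent messages on the other edges of the sending node. A bit is decided by the sign of its \emph{total}, the sum of its channel value and its incoming messages, with ties broken by a fair coin. By symmetry we assume that the all-one codeword is sent.

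A \emph{lift} of a graph replaces each node by the same number of copies and each edge by a perfect matching \cite{Tho}. Lifting preserves the degrees and the design rate. If the computation graph of a message is a tree, the messages that it combines are independent, and its density is obtained from theirs by $\star$ or $\boxast$.

\begin{lemma}[Area Theorem for One Check]\label{le:area}
Let $\dz,\da_1,\dots,\da_k$ be $L$-densities. Set $\db_1\defas\dz$ and $\db_{i+1}\defas\db_i\boxast\da_i$. Then
\[
\sum_{i=1}^k\bigl[H(\da_i)-H(\da_i\star\db_i)\bigr]=H(\db_{k+1})-H(\dz)\ge0 .
\]
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:dual}), the $i$th term equals $H(\db_{i+1})-H(\db_i)$, which is non-negative.
\end{IEEEproof}

Discussion: The area theorem of \cite{MMRU} may be integrated along any path through channel space. Lemma~\ref{le:area} corresponds to a parity check observed through $\dz$, and to the path that reveals the bits $k,k-1,\dots,1$ one after the other. Bit $i$ receives the single message $\db_i$, just before it is revealed. If $\dz$ is almost perfect and the parity of the $k$ bits is initially almost unknown, these messages remove almost one full bit of entropy. The check is then used without waste, although none of its outgoing messages is ever revised. It remains to build a graph in which all checks can be used in this way.

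\section{The Graph and Its Schedule}\label{se:graph}
The construction has three parameters: a redundancy $\alpha\in(0,1)$, a check degree $r\ge2$, and an integer $K\ge1$ which controls the termination loss. We write $l\defas\lfloor\alpha r\rfloor$.

\begin{definition}[Band]
For an integer $t\ge0$, the $t$th \emph{window} is
\[
V_t\defas\{v\in\mathbb{Z}:\ \lfloor t/\alpha\rfloor-r<v\le\lfloor t/\alpha\rfloor\}.
\]
Its elements are called \emph{classes}. Class $u$ is \emph{older} than class $v$, and $v$ is \emph{younger} than $u$, if $u<v$. We set $t_v\defas\lceil\alpha v\rceil$.
\end{definition}

Class $v$ belongs to $V_t$ exactly when $t_v\le t<t_{v+r}$. Each class $v\ge1$ therefore lies in $\lfloor\alpha r\rfloor$ or $\lceil\alpha r\rceil$ consecutive windows.

\begin{definition}[The Graph $\G(\alpha,r,K)$]
Let
\[
L\defas Kr,\quad T\defas t_{L+r}-1,\quad P\defas Kr^T,\quad \tau_t\defas r^{T-t}.
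\]
The variable nodes are the pairs $(v,p)$ with class $1\le v\le L$ and \emph{position} $1\le p\le P$. For every $t$ with $v\in V_t$, the node $(v,p)$ is joined to the check node $(t,p+v\tau_t)$. This check and this edge have \emph{type} $t$. There are no other checks.
\end{definition}

Discussion: The neighbors of the check $(t,q)$ are the nodes $(v,q-v\tau_t)$, $v\in V_t$, as far as they exist. They are spaced $\tau_t$ apart, and older classes sit at later positions. The graph is thus spatially coupled, but each check type has its own length scale.

\begin{example}[$(3,6)$-Regular Band]
For $\alpha=\frac12$ and $r=6$ we have $V_t=\{2t-5,\dots,2t\}$. A node of class $v$ has three checks, of types $\lceil v/2\rceil$, $\lceil v/2\rceil+1$ and $\lceil v/2\rceil+2$. Their spacings are in the ratio $36:6:1$.
\end{example}

\begin{lemma}[Degrees and Rate]\label{le:rate}
In $\G(\alpha,r,K)$ and in its lifts, variable degrees are $\lfloor\alpha r\rfloor$ or $\lceil\alpha r\rceil$ and check degrees are at most $r$. The rate is at least $1-\alpha-3/K$.
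\end{lemma}
\begin{IEEEproof}
Only the rate needs proof. The types lie in $\{1,\dots,T\}$, and $T<\alpha(L+r)=\alpha L(1+1/K)$. There are at most $P+(r-1)\tau_t\le P(1+1/K)$ checks of type $t$. The ratio of checks to variables is therefore at most $\alpha(1+1/K)^2\le\alpha+3/K$.
\end{IEEEproof}

\begin{definition}[Single Pass]
The edge of type $t$ at the node $(v,p)$ carries three messages, with the following time stamps:
\begin{center}
\begin{tabular}{lll}
message & direction & stamp\\ \hline
early & to the check & $(p-r\tau_t+1,\ 2t-1)$\\
reply & to the variable & $(p-\tau_t+1,\ 2t)$\\
late & to the check & $(p,\ 2T+1)$
\end{tabular}
\end{center}
The \emph{single pass} computes all messages in lexicographic order of their stamps. The bit $(v,p)$ is decided at stamp $(p,2T+1)$. In a lift, all copies of an edge use the same stamps. We denote the number of distinct stamps by $S$.
\end{definition}

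Messages with equal stamps travel in the same direction, so their relative order is irrelevant.

\begin{lemma}[Inputs of Each Message]\label{le:causal}
In the single pass the following holds.
\begin{itemize}
\item[(i)] An early message of type $t$ is the sum of the channel value and the replies of types $t'<t$ at its node.
\item[(ii)] A reply combines the early messages of the older neighbors of its check with the late messages of the younger neighbors.
\item[(iii)] A late message is the sum of the channel value and the replies on all other edges of its node.
\end{itemize}
The pass can be executed with $O(1)$ arithmetic operations per edge.
\end{lemma}
\begin{IEEEproof}
(i) If $t'<t$ then $\tau_{t'}\ge r\tau_t$ and $2t'<2t-1$, so the reply of type $t'$ precedes the early message of type $t$. If $t'>t$ then $\tau_{t'}<r\tau_t$, so it comes afterwards.

(ii) Consider the reply of type $t$ to $(v,p)$. An older neighbor has position $p+j\tau_t$ with $1\le j\le r-1$. Its early message has stamp at most $(p-\tau_t+1,2t-1)$, and its late message has first coordinate larger than $p$. A younger neighbor has position at most $p-\tau_t$, so its late message has already been sent.

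(iii) Every reply to $(v,p)$ has stamp at most $(p,2T)$.

A variable node can work with partial sums. A check node computes the partial products of the soft bits of the early messages once, before its first reply. It then keeps a running product for the late messages.
\end{IEEEproof}

\section{Why One Pass Suffices: Matching Every Check}\label{se:match}
Throughout this section we fix $\delta\in(0,1)$, $\alpha\in[\delta,1)$, and a channel $\dc$ whose entropy $h\defas H(\dc)$ satisfies
\begin{equation}\label{eq:gap}
\alpha-h\ge(\mu(\dc)+\delta)^r .
\end{equation}
We set
\[
m\defas\lfloor\delta r/20\rfloor,\qquad \xi\defas2^{-2^m},\qquad \dz\defas\mathrm{BSC}(\xi^2/16).
\]
Then $H(\dz)\le\B(\dz)\le\xi/2$ and $l\ge20m$. There is an $r_0(\delta)$ such that, for all $r\ge r_0(\delta)$,
\begin{equation}\label{eq:large}
\begin{gathered}
m\ge5,\qquad \xi\le(\delta/2)^r,\qquad r^6\xi\le1,\\
\xi+e^{-m^2/(16r)}\le1/r,\qquad \xi+r2^{-m/2}\le1/4 .
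\end{gathered}
\end{equation}
We assume $r\ge r_0(\delta)$.

\begin{definition}[Band Recursion]
For $v\ge1$ let $\da_{v,t_v}\defas\dc$. For $t_v\le t<t_{v+r}$ let
\[
\db_{v,t}\defas\dz\boxast\mathop{\boxast}_{u\in V_t,\ u<v}\da_{u,t},\qquad
\da_{v,t+1}\defas\da_{v,t}\star\db_{v,t},
\]
where $\da_{u,t}\defas\Delta_\infty$ for $u\le0$.
\end{definition}

The densities $\da_{v,t}$ and $\db_{v,t}$ will bound the early messages and the replies. The density $\dz$ accounts for errors in the late messages. Note that $\da_{v,t+1}\preceq\da_{v,t}\preceq\dc$.

\begin{example}[BEC]
Neglect $\dz$ and let $x_v$ be the erasure probability of class $v$. One step maps $x_v$ to $x_v\bigl(1-\prod_{u<v}(1-x_u)\bigr)$, the product running over the window. In words, each check recovers its oldest erased neighbor. The window behaves like a queue in which $h/\alpha<1$ erasures arrive per step on average, and one is served unless none is waiting.
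\end{example}

The next two lemmas show that this picture holds for every channel, with entropy in place of erasures.

\begin{lemma}[The Backlog Is Bounded]\label{le:backlog}
Let $E_t\defas\sum_{v\in V_t}H(\da_{v,t})$. Then $E_t\le l-5m+3$ for all $t\ge0$.
\end{lemma}
\begin{IEEEproof}
Let $\ds_t$ be the $\boxast$-convolution of $\dz$ and all $\da_{v,t}$, $v\in V_t$. Each class that enters the window brings entropy $h$, and classes that leave can only lower the sum. Lemma~\ref{le:area} therefore gives
\begin{multline}\label{eq:queue}
E_{t+1}\le E_t-\bigl[H(\ds_t)-H(\dz)\bigr]\\
+h\bigl(\lfloor(t+1)/\alpha\rfloor-\lfloor t/\alpha\rfloor\bigr),
\end{multline}
and the term in square brackets is non-negative.

Call $t$ \emph{busy} if $E_t\ge(\alpha-\delta/4)r$. For busy $t$ we have $h-E_t/r\le\delta/4$, because $h\le\alpha$. By (\ref{eq:lip}), the average of $\mu(\da_{v,t})$ over $V_t$ is then at most $\mu(\dc)+\delta/2$. Now (\ref{eq:muH}), (\ref{eq:mult}) and the inequality between the arithmetic and geometric means yield
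\[
1-H(\ds_t)\le\prod_{v\in V_t}\mu(\da_{v,t})\le(\mu(\dc)+\delta/2)^r .
\]
Since $H(\dz)\le(\delta/2)^r$, assumption (\ref{eq:gap}) shows that for busy $t$
\[
H(\ds_t)-H(\dz)\ge1-(\mu(\dc)+\delta)^r\ge1-\alpha+h\ge h/\alpha .
\]
The last step is the inequality $(1-\alpha)(1-h/\alpha)\ge0$.

Time $0$ is not busy, since $E_0=0$. Given a busy $t$, let $t'<t$ be the last time before $t$ that is not busy. Summing (\ref{eq:queue}) from $t'$ to $t-1$ gives
\[
E_t\le E_{t'}-(t-t'-1)\frac h\alpha+h\Bigl(\frac{t-t'}\alpha+1\Bigr)\le E_{t'}+2 .
\]
Hence $E_t\le\alpha r-\delta r/4+2\le l-5m+3$ for every $t$.
\end{IEEEproof}

A class stays in the window for at least $l$ steps. It finds a backlog of at most about $l-5m$ bits, which is served at almost one bit per step. The steps that are left over make the class very reliable.

\begin{lemma}[The Last Replies Are Almost Perfect]\label{le:drain}
For every $w\ge1$ and $l-m\le j<l$ we have $\B(\db_{w,t_w+j})\le\xi$.
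\end{lemma}
\begin{IEEEproof}
Fix $w$. For $0\le j<l$ write $t=t_w+j$ and define
\begin{gather*}
U_j\defas\{u\in V_t:1\le u\le w\},\qquad D_j\defas\sum_{u\in U_j}H(\da_{u,t}),\\
\dd_j\defas\dz\boxast\mathop{\boxast}_{u\in U_j}\da_{u,t}.
\end{gather*}
The sets $U_j$ decrease with $j$ and contain $w$. Hence $\dd_{j+1}\preceq\dd_j$. Also $\db_{u,t}\preceq\dd_j$ for $u\in U_j$. Lemma~\ref{le:area}, applied to the classes in $U_j$, gives
\begin{equation}\label{eq:drain}
D_{j+1}\le D_j-\bigl[H(\dd_j)-H(\dz)\bigr]\le D_j .
\end{equation}
By Lemma~\ref{le:backlog}, $D_0\le l-5m+3$. We proceed in four stages.

\emph{Stage 1.} By (\ref{eq:muH}), (\ref{eq:mult}) and the Cauchy--Schwarz inequality,
\[
1-H(\dd_j)\le\prod_{u\in U_j}\bigl(1-H(\da_{u,t})^2\bigr)\le e^{-D_j^2/r}.
\]
As long as $D_j\ge m/4$, the decrease in (\ref{eq:drain}) is thus at least $1-1/r$, by (\ref{eq:large}). If this held for all $j<l-4m$, we would get $D_{l-4m}\le4-m<0$. Therefore $D_{l-4m}<m/4$.

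\emph{Stage 2.} As long as $H(\dd_j)>\frac12$, the decrease in (\ref{eq:drain}) is at least $\frac14$. This cannot last for $m$ further steps. Since $H(\dd_j)$ is non-increasing, $H(\dd_j)\le\frac12$ for all $j\ge l-3m$.

\emph{Stage 3.} For such $j$ and $u\in U_j$, inequality (\ref{eq:comp}) gives $\B(\db_{u,t})\le\B(\dd_j)\le2^{-1/2}$. By (\ref{eq:mult}), at $j=l-2m$ every $u\in U_j$ has $\B(\da_{u,t})\le2^{-m/2}$.

\emph{Stage 4.} Let $x_j\defas\xi/2+\sum_{u\in U_j}\B(\da_{u,t})$. By (\ref{eq:sub}), $\B(\db_{u,t})\le x_j$ for all $u\in U_j$. Hence $x_{j+1}\le\xi/2+x_j^2$, which implies
\[
2x_{j+1}\le\max\{2\xi,(2x_j)^2\}.
\]
Stage 3 and (\ref{eq:large}) give $2x_{l-2m}\le\frac12$. By induction, $2x_{l-2m+i}\le\max\{2\xi,2^{-2^i}\}$ for $0\le i<2m$. For $i\ge m$ this says $x_{l-2m+i}\le\xi$. Since $w\in U_j$, the claim follows.
\end{IEEEproof}

\section{The Cost of Approaching Capacity}\label{se:cost}
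\begin{theorem}[Single-Pass Decoding]\label{th:main}
Let $\delta\in(0,1)$, $r\ge r_0(\delta)$, $\alpha\in[\delta,1)$ and $K\ge1$. Consider a lift of $\G(\alpha,r,K)$ of girth larger than $2S+4$. Let transmission take place over a BMS channel $\dc'\preceq\dc$, where $\dc$ satisfies
\[
\alpha-H(\dc)\ge(\mu(\dc)+\delta)^r .
\]
Then, after the single pass, every bit is in error with probability at most $\xi^m$, where $m=\lfloor\delta r/20\rfloor$ and $\xi=2^{-2^m}$. Every late message has Bhattacharyya parameter at most $\xi^{m-1}$.
\end{theorem}

Discussion: Neither the graph nor the schedule depends on the channel. Lifts of arbitrarily large girth exist, see the proof of Theorem~\ref{th:block}.

\begin{IEEEproof}
A message with the $s$th stamp depends only on the graph within distance $s$ of its sender. All computation graphs are therefore trees. We prove the following by induction on the stamps, for each edge of type $t$ at a node of class $v$:
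\begin{itemize}
\item[(a)] the early message has density $\preceq\da_{v,t}$;
\item[(b)] the reply has density $\preceq\db_{v,t}$;
\item[(c)] the late message has $\B\le\xi^{m-1}$.
\end{itemize}

For (a), combine Lemma~\ref{le:causal}(i) with (b) for the types $t'<t$. The density is $\preceq\dc\star\db_{v,t_v}\star\dots\star\db_{v,t-1}=\da_{v,t}$.

For (b), use Lemma~\ref{le:causal}(ii). An older neighbor of class $u$ contributes a density $\preceq\da_{u,t}$, by (a). A missing neighbor acts as $\Delta_\infty$, which is at least as good. By (c), each younger neighbor contributes a density $\preceq\mathrm{BSC}(\xi^{m-1})$. The $\boxast$-convolution of fewer than $r$ such densities is $\preceq\mathrm{BSC}(r\xi^{m-1})$. This is $\preceq\dz$, because $r\xi^{m-1}\le\xi^2/16$ by (\ref{eq:large}).

For (c), note that by (b) and Lemma~\ref{le:drain} the node has received $m$ replies with $\B\le\xi$. By Lemma~\ref{le:causal}(iii), the late message contains at least $m-1$ of them. Now apply (\ref{eq:mult}).

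Finally, the total of a bit contains all $m$ of these replies, so it has $\B\le\xi^m$.
\end{IEEEproof}

The converse is due to Wiechman and Sason \cite{WS}, following \cite{Gal,SU}. We include the short argument in the form that we need. For a channel with $0<H(\dc)<1$ define
\[
\kappa(\dc)\defas\frac{H(\dc)}{\ln(1/\mu(\dc))}.
\]

\begin{lemma}[Density Bound]\label{le:conv}
Consider a binary linear code of length $n$ and rate at least $1-H(\dc)-\eps$. Suppose that some decoder attains average bit error probability at most $\eps^2$ over $\dc$. Then every parity-check matrix of the code has at least $(1-o(1))\,n\kappa(\dc)\ln\frac1\eps$ ones as $\eps\to0$, uniformly in the code.
\end{lemma}
\begin{IEEEproof}
Write $h=H(\dc)$. After deleting dependent rows, the matrix has $\rho n$ rows with $\rho\le h+\eps$. Let $d$ be their average weight. Let $A$ be the vector of absolute log-likelihood ratios and $\Sigma$ the syndrome of the hard decisions. Then $H(X|Y)=nh-H(\Sigma|A)$.

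A row of weight $k$ contributes at most $H(\dc^{\boxast k})\le1-\gamma_1\mu(\dc)^k$ to $H(\Sigma|A)$. For small $\eps$, Fano's inequality applied to each bit gives $H(X|Y)\le n\eps$. By convexity,
\[
\eps\ge h-\rho+\rho\gamma_1\mu(\dc)^d .
\]
Thus $\rho\ge h-\eps$ and $\rho\gamma_1\mu(\dc)^d\le2\eps$. The bound on $\rho d$ follows.
\end{IEEEproof}

Let $\chi(\eps)$ be the infimum of the number of BP messages per code bit. The infimum is over all parity-check matrices of rate at least $1-H(\dc)-\eps$ and all fixed schedules that attain average bit error probability at most $\eps^2$ over $\dc$.

\begin{corollary}[Optimal Complexity]\label{co:opt}
Let $\dc$ be a BMS channel with $0<H(\dc)<1$, and let $\theta>0$. There is $\theta'>0$ such that, for all small $\eps$, there are arbitrarily long LDPC codes with the following properties. The rate is at least $1-H(\dc)-\eps$. All variable degrees are at most $(1+\theta)\kappa(\dc)\ln\frac1\eps$. The single pass attains bit error probability at most $2^{-\eps^{-\theta'}}$. Moreover,
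\[
\kappa(\dc)\le\liminf_{\eps\to0}\frac{\chi(\eps)}{\ln(1/\eps)}
\le\limsup_{\eps\to0}\frac{\chi(\eps)}{\ln(1/\eps)}\le3\kappa(\dc).
\]
\end{corollary}
\begin{IEEEproof}
Take $0<\delta<\min\{H(\dc),1-\mu(\dc)\}$ and
\[
\alpha=H(\dc)+\frac\eps2,\quad K=\Bigl\lceil\frac6\eps\Bigr\rceil,\quad
r=\Bigl\lceil\frac{\ln(2/\eps)}{-\ln(\mu(\dc)+\delta)}\Bigr\rceil .
\]
Then (\ref{eq:gap}) holds. If $\delta$ is small enough in terms of $\theta$, Lemma~\ref{le:rate} and Theorem~\ref{th:main} give the first claim. The upper bound on $\chi$ follows because each edge carries three messages.

For the lower bound, consider any matrix and any fixed schedule. If some edge of a check is never used in either direction, all messages leaving that check are $0$. Deleting all such checks does not lower the rate and does not change the error probability. Every remaining edge carries at least one message, and Lemma~\ref{le:conv} applies.
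\end{IEEEproof}

\begin{example}[BSC]
The $\mathrm{BSC}(0.11)$ has capacity close to $\frac12$, $\mu=0.78^2$ and $\kappa\approx1.01$. Asymptotically, about $1.01\ln\frac1\eps$ edges per code bit are necessary under MAP decoding, and the same number is sufficient under a single pass of BP.
\end{example}

\section{Explicit Codes and Block Errors}\label{se:block}
In the single pass \emph{with decision feedback}, every late message is replaced by $\pm\infty$, according to the decision on its bit. For this decoder no lifting is needed.

\begin{theorem}[An Explicit Universal Code]\label{th:explicit}
Fix $R\in(0,1)$. For all small $\eps$ there is $r=O(\ln\frac1\eps)$ such that the graph $\G(1-R-\eps/2,\,r,\,\lceil6/\eps\rceil)$ defines a code of rate at least $R$ and length $\exp(O(\eps^{-1}\ln^2\frac1\eps))$ with the following property. On every BMS channel of capacity at least $R+\eps$, the single pass with decision feedback has block error probability at most $2^{-1/\eps^2}$. The implied constants depend only on $R$.
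\end{theorem}
\begin{IEEEproof}
By adding erasures, degrade the channel to a channel $\dc$ with $H(\dc)=1-R-\eps$. Let $\delta=(1-R)^2/8$ and $\eps\le(1-R)/2$. Then (\ref{eq:muH}) gives $\mu(\dc)+\delta\le1-\delta$. Choose the least $r\ge r_0(\delta)$ with $(1-\delta)^r\le\eps/2$ and $2^m\ge\eps^{-2}$. Then (\ref{eq:gap}) holds. The rate follows from Lemma~\ref{le:rate}, and the length is $n=K^2r^{T+1}$ with $T<(K+1)r$.

Consider the genie-aided pass in which all late messages are $+\infty$. Expand the total of $(v,p)$ by Lemma~\ref{le:causal}. The channel values in the expansion are indexed by sequences of types $s_1>s_2>\dots>s_k$, $k\ge0$, together with digits $j_1,\dots,j_k\in\{1,\dots,r-1\}$. The corresponding node has position $p+\sum_ij_ir^{T-s_i}$. Expansions in base $r$ are unique, so no channel value occurs twice.

The messages combined at each step are therefore independent, and statements (a) and (b) in the proof of Theorem~\ref{th:main} hold again. Each genie-aided total is non-positive with probability at most $\xi^m$. The actual decoder agrees with the genie-aided one up to its first wrong decision. Its block error probability is thus at most $n\xi^m$. For small $\eps$ we have $\log_2n\le\eps^{-2}\le2^m$, and so $n\xi^m\le\xi\le2^{-1/\eps^2}$.
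\end{IEEEproof}

Next we keep the gap fixed and let the length grow.

\begin{theorem}[Vanishing Block Error Probability]\label{th:block}
Let the parameters and the channel be as in Theorem~\ref{th:main}. There are lifts of $\G(\alpha,r,K)$ of lengths $n\to\infty$, and a message-passing decoder for them, with block error probability at most $1/n$. The expected number of messages per edge is at most $4+8r\xi$.
\end{theorem}
\begin{IEEEproof}
We use the lifts of Margulis \cite{Mar}. Label the edges of the graph by free generators of a subgroup of $\mathrm{SL}_2(\mathbb{Z})$. For a prime $\pi$, index the copies of each node by $\mathrm{SL}_2(\mathbb{Z}/\pi\mathbb{Z})$, and match them along an edge by multiplication with its label. A cycle of length $g$ in the lift yields an integer matrix which is not the identity, is congruent to it modulo $\pi$, and has entries of size $e^{O(g)}$. The girth is therefore $\Omega(\ln\pi)=\Omega(\ln n)$.

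Run the single pass and keep only the signs of the late messages. Then run $J=\lceil\log_2(2\log_2n)\rceil$ rounds of majority decoding, in the spirit of \cite{Gal,Len}. A check sends the product of its other inputs, and a variable sends the majority of its other inputs. After the first check-to-variable messages, a message is transmitted only when its value changes. In the last round each bit is decided by the majority of all its inputs. For large $n$, all computation graphs are trees.

Let $y_j$ be the largest error probability of a variable-to-check message in round $j$. By Theorem~\ref{th:main}, $y_0\le\xi$. A check-to-variable message in the next round is wrong with probability at most $ry_j$. Since $l\ge7$, a wrong majority needs at least three wrong inputs. Hence $y_{j+1}\le r^3(ry_j)^3\le y_j^2$ by (\ref{eq:large}). The same bound applies to the decisions, so each is wrong with probability at most $2^{-2^J}\le n^{-2}$.

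A message can change only if its old or its new value is wrong. The expected number of changes on an edge is thus at most $2(r+1)\sum_jy_j\le8r\xi$.
\end{IEEEproof}

The graph $\G(\alpha,r,K)$ has exponential size in $1/\eps$ when $K$ is of order $1/\eps$, and the lifts in Theorem~\ref{th:main} are exponentially larger still. Such lengths are not needed for polylogarithmic cost.

\begin{theorem}[Quasi-Polynomial Length]\label{th:short}
There are absolute constants $\eps_0,A>0$ with the following property. For every BMS channel $\dc$ and every $\eps<\eps_0$, there is a parity-check matrix of rate at least $1-H(\dc)-3\eps$, with at most $\exp(A\ln^4\frac1\eps)$ columns and at most $A\ln^3\frac1\eps$ ones in each column. Its code is decoded over $\dc$ by BP with decision feedback, using three messages per edge, with block error probability at most $2^{-1/\eps}$.
\end{theorem}

The proof is in the appendix. This matrix depends on the channel, and some of its rows have weight of order $\eps^{-2}$.

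\section{Conclusion}\label{se:concl}
The matching condition says that a code near capacity must use each of its checks almost without waste. We have seen that this does not force messages to be revised many times. If the neighbors of a check are decoded one after the other, and the checks of a variable act on separate scales, one reply per edge is enough. On every BMS channel, BP with a fixed schedule then costs $\Theta(\ln\frac1\eps)$ messages per bit.

Some questions remain open.

Is a cost of $O(\ln\frac1\eps)$ messages per bit compatible with a blocklength, or a schedule depth, polynomial in $1/\eps$? More generally, what is the tradeoff between work and delay?

Fix small degrees, say $(3,6)$. How many messages per edge are needed to come within $\eps$ of the area bound of \cite{MMRU} on the MAP threshold?

For the standard unstructured ensembles, on channels other than the BEC, does every schedule need a number of messages per bit polynomial in $1/\eps$?

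\appendices
\section{Proof of Theorem~\ref{th:short}}
Let $\lambda\defas\ln\frac1\eps\ge1$, and let $k^*$ be the power of two in $[\eps^{-2},2\eps^{-2})$. For a density $\da$, let $k(\da)$ be the least power of two $k\in[2,k^*]$ with $k(1-\mu(\da))\ge\lambda$. If there is none, let $k(\da)=k^*$. With $k=k(\da)$ we then have
\begin{equation}\label{eq:k}
k(1-\mu(\da))\le2\lambda,\qquad H(\da^{\boxast k})\ge1-\eps\ \text{ if }k<k^*.
\end{equation}
The \emph{children} of $\da$ are $\da_i\defas\da\star\da^{\boxast(i-1)}$, $1\le i\le k$, where $\da^{\boxast0}=\Delta_\infty$. Lemma~\ref{le:area} with $\dz=\Delta_\infty$ reads
\begin{equation}\label{eq:child}
H(\da)-\frac1k\sum_{i=1}^kH(\da_i)=\frac1kH(\da^{\boxast k}).
\end{equation}
Set $J\defas\lceil360\lambda^3\rceil$ and $\zeta\defas2^{-2^J}$.

\emph{The code.} We define codes $\mathcal{C}_j(\da)$ of length $(k^*)^j$ recursively. The code $\mathcal{C}_0(\da)$ is a single bit. It is unconstrained if $\B(\da)\le\zeta$, and otherwise it is fixed by a check of weight one. For $j\ge1$, arrange the bits in an array with $k=k(\da)$ columns. Impose a parity check on every row of the array, and require column $i$ to consist of $k^*/k$ words of $\mathcal{C}_{j-1}(\da_i)$. Our code is $\mathcal{C}_{2J}(\dc)$. Each bit lies in at most $2J+1$ checks, and the length is $n=(k^*)^{2J}=\exp(O(\lambda^4))$.

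\emph{The decoder.} The decoder of $\mathcal{C}_j(\da)$ receives one log-likelihood ratio per bit. These are the early messages to the row checks. It treats the columns in the order $i=k,\dots,1$. For each row it computes the reply to column $i$ from the early messages of the columns $i'<i$ and the decisions on the columns $i'>i$. It adds this reply to the input of the bit and calls the decoder of $\mathcal{C}_{j-1}(\da_i)$. The resulting decisions are the late messages. An unconstrained bit of $\mathcal{C}_0$ is decided by the sign of its input.

Suppose that a genie supplies correct decisions. The rows are disjoint, so independent inputs of density $\da$ produce independent inputs of density $\da_i$ in column $i$. Each bit is then wrong with probability at most $\zeta$. As in the proof of Theorem~\ref{th:explicit}, the block error probability is at most $n\zeta$, which is at most $2^{-1/\eps}$ for small $\eps$.

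\emph{The rate.} Let $\da^{(0)}=\dc$, let $\da^{(j+1)}$ be a uniformly chosen child of $\da^{(j)}$, and put $h_j\defas\mathbb{E}H(\da^{(j)})$. The number of checks per bit is
\begin{equation}\label{eq:count}
\sum_{j<2J}\mathbb{E}\frac1{k(\da^{(j)})}+\Pr\{\B(\da^{(2J)})>\zeta\}.
\end{equation}
By (\ref{eq:k}) and (\ref{eq:child}), the $j$th summand is at most $\eps^2+(h_j-h_{j+1})/(1-\eps)$. The sum is therefore at most $2J\eps^2+H(\dc)/(1-\eps)$.

It remains to bound the probability in (\ref{eq:count}). Put $y=k(1-\mu(\da))\le2\lambda$. By (\ref{eq:comp}) and (\ref{eq:mult}),
\[
H(\da^{\boxast k})\ge1-e^{-y}\ge\frac y{1+y}\ge\frac y{3\lambda}.
\]
Next, use $1-\mu_i\le i(1-\mu)$ and $\gamma_i\le i^{-2}$ in (\ref{eq:series}), and split the series at $N=\lceil\eps^{-10}\rceil$. This gives
\begin{align*}
H(\da)&\le(1+\ln N)(1-\mu(\da))+1/N\\
&\le12\lambda(1-\mu(\da))+\eps^{10}.
\end{align*}
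Inserting both bounds in (\ref{eq:child}), we obtain
\[
h_{j+1}-\eps^{10}\le\Bigl(1-\frac1{36\lambda^2}\Bigr)(h_j-\eps^{10}),
\]
and hence $h_J\le2\eps^{10}$. By Markov's inequality and (\ref{eq:comp}), $\B(\da^{(J)})\le\eps^4$ except with probability $2\eps^2$. In that case $k^*\B(\da^{(J)})\le\frac12$. By (\ref{eq:mult}) and (\ref{eq:sub}), every child satisfies $k^*\B(\da_i)\le(k^*\B(\da))^2$. After $J$ more steps, $\B(\da^{(2J)})\le\zeta$. For small $\eps$, the quantity (\ref{eq:count}) is therefore at most $H(\dc)+3\eps$. \hfill$\blacksquare$

\end{document}
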